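# Saturation Analysis for Expected Calibration Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binned expected calibration error (ECE) estimates the true calibration error of a binary classifier at rate $n^{-1/3}$, and it has been argued that a smoother calibration function cannot improve this. We determine how much smoothness binning can use. For $d+1$ classes, a $\beta$-Hölder calibration function, and bins chosen without the labels, the best worst-case rate is exactly $n^{-s/(2s+d)}$, where $s=\min\{\beta,\beta^*\}$. The saturation index $\beta^*$ depends on the shape of the bins. It is $1$ for uniform width and uniform mass binning, $\min\{2,d/(d-1)\}$ for axis-parallel boxes, and $2$ for convex bins and for arbitrary partitions. In the binary case, equal-width bins of *score plus rank* attain $n^{-2/5}$. The upper bounds extend to training data at the cost of one conditional mutual information term.

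## 1 Introduction

Decisions based on a probabilistic classifier depend on its probabilities agreeing with label frequencies. The true calibration error (TCE) measures the disagreement. It is usually estimated by grouping predictions into bins and comparing averages within each bin, which gives the ECE.

Futami and Fujisawa [1] analyzed the *total bias* $\mathbb E|\mathrm{TCE}-\mathrm{ECE}|$ of uniform width binning (UWB) and uniform mass binning (UMB). For two classes and a Lipschitz calibration function, they obtained $O(n^{-1/3})$. Their bound does not improve under higher Hölder smoothness, and they concluded that binning cannot exploit such smoothness. This leaves two questions. Is there a matching lower bound for these two schemes? If so, does it apply to other bins?

We answer both for rules that choose the bins from the scores alone, as UWB and UMB do. Each family of bins uses smoothness up to an index $\beta^*$ and gains nothing beyond it (Corollary 1).

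| Bins, for $d+1$ classes | $\beta^*$ | Exact rate for $\beta\ge\beta^*$ |
|---|---|---|
| UWB, and UMB when $d=1$ | $1$ | $n^{-1/(d+2)}$ |
| Axis-parallel boxes, $d=1$ | $2$ | $n^{-2/5}$ |
| Axis-parallel boxes, $d\ge2$ | $d/(d-1)$ | $n^{-1/(d+1)}$ |
| Convex sets | $2$ | $n^{-2/(d+4)}$ |
| Arbitrary partitions | $2$ | $n^{-2/(d+4)}$ |

The first row proves the limitation asserted in [1] for UWB and UMB. The other rows show that better bins overcome it, and by how much. With many classes, adaptive coordinate splits only reduce the sample size for accuracy $\varepsilon$ from $\varepsilon^{-(d+2)}$ to $\varepsilon^{-(d+1)}$. Convex bins reduce it to $\varepsilon^{-(d/2+2)}$. All the lower bounds in the table hold already for affine calibration functions (Theorem 2).

We also carry the improved rates over to the ECE computed with training labels (Theorem 3).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $x^\pm=\max\{\pm x,0\}$, and $|\cdot|$ for the Euclidean norm. The positive constants $c,C$ depend only on $d$, the smoothness exponent and $L$, and may change between lines.

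### 2.1 Calibration error and binning rules

The label is $Y\in\{0,\dots,d\}$. A classifier outputs the *score* $V=f(X)=(V^1,\dots,V^d)\in[0,1]^d$, with $V^0=1-\sum_{j\ge1}V^j\ge0$. The *residuals* are $r_j(v)=P(Y=j\mid V=v)-v^j$. For an i.i.d. sample $(V_m,Y_m)_{m\in[n]}$ and a partition $\mathcal I=\{I_i\}$ of $[n]$, define

$$
\mathrm{TCE}=\frac12\sum_{j=0}^d\mathbb E|r_j(V)|,\qquad
\mathrm{ECE}=\frac1{2n}\sum_{j=0}^d\sum_i\Big|\sum_{m\in I_i}(\mathbf 1_{Y_m=j}-V_m^j)\Big|.
$$

For $d=1$ these are the quantities in [1]. In general they are half the $\ell_1$ quantities in [2].

A *label-free rule* chooses $\mathcal I$, including the number of bins, from the scores and independent randomness. We consider five families $\mathsf F$ of such rules.

- **UWB:** the bins are the cells of a regular grid.
- **UMB** ($d=1$): the bins are $B$ runs of consecutive order statistics, each of size $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$.
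- **Box:** the bins come from a partition of $[0,1]^d$ into axis-parallel boxes. This includes every tree of coordinate splits.
- **Convex:** the bins come from a partition into convex sets.
- **All:** any partition of $[n]$ is allowed.

We let $\beta^*(\mathsf F)$ denote the number given in the table.

### 2.2 Total bias and limits of the existing analysis

Fix $L\ge1$ and write $\beta=k+\alpha$ with $k$ a nonnegative integer and $\alpha\in(0,1]$. Let $\mathcal H^\beta$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, and whose partial derivatives of order $k$ are $\alpha$-Hölder with constant $L$.

**Assumption 1.** $V$ has a Lebesgue density.

**Assumption 2.** Each $r_j$ agrees almost surely with a function in $\mathcal H^\beta$.

Let $\mathcal P_\beta$ be the set of laws satisfying both. As in [1], no bound on the density is imposed. We study

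$$
\mathcal R_n(\mathsf F,\beta)=\inf_{\text{rules in }\mathsf F}\ \sup_{P\in\mathcal P_\beta}\ \mathbb E|\mathrm{TCE}-\mathrm{ECE}|.
$$

The analyses in [1, 2] charge every bin its width, although only bins in which a residual changes sign lose anything. They argue for tightness from lower bounds for regression. As the appendix of [1] notes, those bounds do not imply a lower bound on the total bias.

### 2.3 Information-theoretic setting

Following [3, 4], let $\tilde Z$ be an $n\times2$ matrix of i.i.d. examples with inputs $\tilde X$. An independent uniform $U\in\{0,1\}^n$ selects a training set $\tilde Z_U$, one entry per row, and $\tilde Z_{\bar U}$ is its complement. An algorithm with independent randomness $R$ returns $W=\mathcal A(\tilde Z_U,R)$. Its functional conditional mutual information is $\mathrm{fCMI}=I(f_W(\tilde X);U\mid\tilde Z)$.

## 3 Exact analysis of the total bias in binned ECE

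For points $v_1,\dots,v_n$, a partition with bin sizes $n_i=|I_i|$, and a real function $\rho$, put

$$
G(\rho,\mathcal I)=\frac1n\sum_i\Big(\sum_{m\in I_i}|\rho(v_m)|-\Big|\sum_{m\in I_i}\rho(v_m)\Big|\Big),
\qquad
S(\mathcal I)=\frac1n\sum_i\sqrt{n_i}.
$$

These play the roles of the binning bias and the statistical bias. With $B$ bins, $n^{-1/2}\le S\le\sqrt{B/n}$. The next lemma shows that they control the total bias from both sides, so the two biases cannot cancel uniformly.

Set $a=1/(4d)$ and $Q_0=[a,2a]^d$. For a law $\mu$ on $Q_0$ and a function $\rho$ with $|\rho|\le a$ on $Q_0$, let $P_{\mu,\rho}$ be the law with $V\sim\mu$, $r_1=\rho$, $r_0=-\rho$, and all other residuals zero.

**Lemma 1 (Bias decomposition).** *Every label-free rule satisfies*

$$
\mathbb E|\mathrm{TCE}-\mathrm{ECE}|\le\frac12\sum_{j=0}^d\mathbb E\big[G(r_j,\mathcal I)+S(\mathcal I)\big].\tag{1}
$$

*Conversely, fix $\mu$ and a distribution $\nu$ over functions $\rho$ as above, and write $\bar G=\mathbb E_{\rho\sim\nu}G(\rho,\mathcal I)$. The worst total bias among $P_{\mu,0}$ and these laws $P_{\mu,\rho}$ is at least $c\,\mathbb E[\bar G+S]$.*

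The proof is in Appendix A. What remains is a geometric problem about partitions of point sets.

**Theorem 1 (Binning bias).** *Let $0<s\le\beta^*(\mathsf F)$ and $1/h\in[n]$. There is a rule in $\mathsf F$ that, for any $n$ points, produces at most $Ch^{-d}$ bins and satisfies*

$$
\sup_{\rho\in\mathcal H^s}\mathbb E\,G(\rho,\mathcal I)\le Ch^s.
$$

*The expectation is over the rule's randomness. For UWB, UMB and Box, the rule is deterministic.*

*Proof sketch.* By the minimax theorem, it suffices to find one partition that is good on average over a given distribution of residuals. For convex bins, we use that $|\rho|$ is close to a convex function minus a quadratic, a property preserved by averaging. For boxes, we count the dyadic cubes on which $\rho$ takes large values of both signs. The case $d=s=2$ needs a separate count to avoid a logarithm. A majority vote then makes the tree deterministic. The complete proof is in Appendix B.1. ∎

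**The binary rule:** For $d=1$, sort the scores and apply UWB with $B$ bins to

$$
z_m=\tfrac12\big(V_{(m)}+m/n\big).\tag{2}
$$

Every bin is then both narrow and light. Appendix B.1 shows that for each $s\in(0,2]$ and each law in $\mathcal P_s$,

$$
\mathbb E|\mathrm{TCE}-\mathrm{ECE}|\le\frac{5L}{B^s}+\sqrt{\frac Bn}.\tag{3}
$$

For $s=2$, taking $B\asymp n^{1/5}$ gives $O(n^{-2/5})$.

**Theorem 2 (Lower bounds).** *For every $\beta>0$ and all large $n$:*

1. $\mathcal R_n(\mathrm{All},\beta)\ge c\,n^{-\beta/(2\beta+d)}$.
2. $\mathcal R_n(\mathrm{All},\beta)\ge c\,n^{-2/(d+4)}$.
3. $\mathcal R_n(\mathrm{UWB},\beta)\ge c\,n^{-1/(d+2)}$, *and the same holds for UMB when $d=1$.*
4. $\mathcal R_n(\mathrm{Box},\beta)\ge c\,n^{-1/(d+1)}$ *when $d\ge2$.*

*These bounds hold even if the rule knows the law of $V$. Parts 2–4 use only affine residuals.*

*Proof sketch.* In each case, either many points lie in small bins, which makes $S$ large, or the large bins mix both signs of the residual. UWB fails on a narrow spike of scores, UMB on a sparse interval, and boxes on a thin diagonal slab. The complete proof is in Appendix B.2. ∎

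**Corollary 1 (Exact rates).** *For each of the five families and every $\beta>0$,*

$$
\mathcal R_n(\mathsf F,\beta)\asymp n^{-s/(2s+d)},\qquad s=\min\{\beta,\beta^*(\mathsf F)\}.
$$

*Proof.* We have $\mathcal H^\beta\subset C\mathcal H^s$. Eq. (1) and Theorem 1 therefore give the upper bound $C(h^s+\sqrt{h^{-d}/n})$, and we take $1/h=\lceil n^{1/(2s+d)}\rceil$. The lower bound is part 1 of Theorem 2 when $\beta\le\beta^*$, and one of parts 2–4 otherwise. ∎

**Comparison with existing work:** The earlier rates were $n^{-1/3}$ for two classes [1] and $n^{-1/(d+3)}$ for a grid on all $d+1$ coordinates [2]. The latter becomes $n^{-1/(d+2)}$ once the redundant coordinate is dropped. Corollary 1 improves these exponents for every $\beta>1$, and shows that no label-free rule improves them for $\beta=1$.

## 4 Total bias on the training data

Apply the rule of Theorem 1 to all $2n$ scores $f_W(\tilde X)$, breaking any ties by matrix position. Let $\mathrm{ECE}_{\rm tr}$ be the ECE of the training half in these bins. Computing it requires $n$ additional inputs but no additional labels.

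**Theorem 3 (Reuse of training labels).** *Let $s\le\beta^*(\mathsf F)$ and $1/h=\lceil n^{1/(2s+d)}\rceil$. Suppose that the law of $(f_w(X),Y)$ lies in $\mathcal P_s$ for every $w$. Then*

$$
\mathbb E|\mathrm{TCE}(f_W)-\mathrm{ECE}_{\rm tr}|\le C\,n^{-s/(2s+d)}+\sqrt{\frac{8(\mathrm{fCMI}+\log2)}{n}}.
$$

The proof, in Appendix C, combines Theorem 1 with the standard argument of [3, 4]. For two classes and $s=2$, the rate $n^{-2/5}$ persists whenever $\mathrm{fCMI}=O(n^{1/5})$.

## 5 Related work

The closest works are [1, 2], and Eq. (1) is an empirical version of their bias decomposition. Kumar et al. [5] showed that binning underestimates the TCE at the population level. They also suggested hybrid bins that account for both width and mass. UMB recalibration is analyzed in [6, 7]. Lee et al. [8] obtained optimal calibration *tests* under Hölder smoothness, and Chatterjee and Barber [9] use ranks to approximate the *squared* calibration error. We know of no earlier lower bound on the total bias that covers all choices of label-free bins.

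Berta et al. [10] emphasize that the $\ell_1$ calibration error can be recovered from the signs of the residuals, which they learn from labels. Such estimators are not subject to Theorem 2. Nor are the polynomial approximation estimators developed for $L_1$ norms in regression [11].

Several of our tools have precedents in geometry and approximation theory. Step 3 of Appendix B.1 is Dudley's polytope approximation [12]. The resulting order $B^{-2/d}$ also appears in channel quantization [13]. Building a partition against a weighted family of test sets goes back to Chazelle and Welzl [14]. Lemma 4 is related to estimates for roots of Hölder functions [15], and Step 5 resembles the critical planar estimate of [16]. The cost of following a boundary with cubes is familiar from dyadic decision trees [17]. Davydov [18] found a different shape-dependent saturation for piecewise constant approximation.

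## 6 Conclusion and limitations

We determined the optimal total bias of label-free binning for every Hölder exponent, every fixed number of classes, and five families of bins. The barrier observed in [1] is real for UWB and UMB. For binning in general, the barrier lies at two derivatives, and with four or more classes, axis-parallel bins cannot reach it.

Our bounds are worst-case, and the hard score distributions for UWB, UMB and boxes depend on $n$. The number of bins is tuned to the smoothness, and the constants depend on $d$. The improved multiclass rules come from a minimax argument, and we make no claim about their computational cost. The convex rule is also randomized.

## Appendix A. Auxiliary lemmas

We repeatedly use the identity

$$
G(\rho,\mathcal I)=\frac2n\sum_i\min\Big\{\sum_{m\in I_i}\rho^+(v_m),\ \sum_{m\in I_i}\rho^-(v_m)\Big\}.\tag{4}
$$

It shows that $nG$ cannot increase when a bin is split or points are deleted. Put $\omega_\rho(A)=\min\{\sup_A\rho^+,\sup_A\rho^-\}$, which is at most half the oscillation of $\rho$ on $A$. If the points of $I_i$ lie in $A_i$, then

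$$
G(\rho,\mathcal I)\le2\sum_i\frac{n_i}{n}\,\omega_\rho(A_i).\tag{5}
$$

**Proof of Lemma 1.** Condition on the scores and the bins. For each $j$, the variables $\xi_m^j=\mathbf 1_{Y_m=j}-V_m^j-r_j(V_m)$ are independent and centered, with variance at most $1/4$. Hence $\frac1n\sum_i\mathbb E|\sum_{m\in I_i}\xi_m^j|\le S/2$.

Without these noise terms, the ECE would equal

$$
\frac12\sum_j\Big(\frac1n\sum_m|r_j(V_m)|-G(r_j,\mathcal I)\Big).
$$

The average of $|r_j(V_m)|$ is unbiased for $\mathbb E|r_j(V)|$, with standard deviation at most $1/(2\sqrt n)\le S/2$. This proves Eq. (1). Under $P_{\mu,\rho}$, it also gives

$$
\mathbb E[\mathrm{TCE}-\mathrm{ECE}]\ge\mathbb E\,G(\rho,\mathcal I)-\tfrac{d+1}{4}\,\mathbb ES.\tag{6}
$$

Under $P_{\mu,0}$, the sum $\xi=\sum_{m\in I_i}\xi_m^1$ has conditional moments $\mathbb E\xi^2\ge an_i/2$ and $\mathbb E\xi^4\le3n_i^2$. Hölder's inequality gives

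$$
\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}\ge c\sqrt{n_i}.
$$

Since $\mathrm{TCE}=0$ here, the total bias is at least $c\,\mathbb ES$. The joint law of scores and bins does not depend on $\rho$. Averaging Eq. (6) over $\nu$ and combining the two bounds proves the converse. ∎

**Lemma 2 (Minimax).** *Fix the points and a family of partitions of $[n]$. Suppose that for every finitely supported distribution $\nu$ on $\mathcal H^s$, some member has $\mathbb E_\nu G\le\varepsilon$. Then some random member has $\mathbb E\,G(\rho,\mathcal I)\le\varepsilon$ for all $\rho\in\mathcal H^s$.*

*Proof.* For finitely many $\rho$, this is von Neumann's theorem. Each $\rho$ imposes a closed constraint on the compact simplex of mixed strategies, so the finite intersection property gives the claim. ∎

To select the mixture measurably in the points, allow $2\varepsilon$ and take the first admissible mixture in a fixed list of those with rational weights.

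For a convex function $\phi$, let $\bar v_i$ be the mean of bin $i$ and define

$$
J(\phi,\mathcal I)=\frac1n\sum_i\sum_{m\in I_i}\big(\phi(v_m)-\phi(\bar v_i)\big).
$$

This is linear in $\phi$. If every bin has an affine minorant of $\phi$ that is within $\varepsilon$ of $\phi$ at the bin's points, then $J\le\varepsilon$.

**Lemma 3 (Convexification).** *Let $1<s\le2$, $0<h\le1$ and $\rho\in\mathcal H^s$. There is a convex, $3dLh^{s-2}$-Lipschitz function $\phi_\rho$ on $\mathbb R^d$ such that, for all points and partitions,*

$$
G(\rho,\mathcal I)\le J(\phi_\rho,\mathcal I)+2\sqrt d\,Lh^s.
$$

*Proof.* Put $L'=\sqrt d\,L$, $\lambda=L'h^{s-2}$ and $T_y(x)=\rho(y)+\langle\nabla\rho(y),x-y\rangle$. On the cube,

$$
|\rho(x)-T_y(x)|\le L'|x-y|^s\le L'h^s+\lambda|x-y|^2.\tag{7}
$$

Define

$$
\phi_\rho(x)=\sup_{y\in[0,1]^d}\big\{|T_y(x)|+\lambda(2\langle x,y\rangle-|y|^2)\big\}.
$$

This function is convex, with Lipschitz constant at most $L'+2\sqrt d\,\lambda\le3dLh^{s-2}$. Taking $y=x$ for the lower bound and using Eq. (7) for the upper bound, we obtain on the cube

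$$
|\rho(x)|\le\phi_\rho(x)-\lambda|x|^2\le|\rho(x)|+L'h^s.
$$

Write $\operatorname{av}$ for the average over one bin, whose mean is $\bar v$. Then $\operatorname{av}|\rho|\le\operatorname{av}\phi_\rho-\lambda\operatorname{av}|v|^2$. By Eq. (7) with $y=\bar v$,

$$
|\operatorname{av}\rho|\ge|\rho(\bar v)|-L'h^s-\lambda\big(\operatorname{av}|v|^2-|\bar v|^2\big)\ge\phi_\rho(\bar v)-\lambda\operatorname{av}|v|^2-2L'h^s.
$$

Subtract, and sum over the bins with weights $n_i/n$. ∎

An average of the functions $\phi_\rho$ is convex and obeys the same Lipschitz bound. Lemmas 2 and 3 therefore give the following criterion.

> **(C)** Suppose that for each convex $1$-Lipschitz $\phi$, some partition in a family has $J(\phi,\mathcal I)\le Ch^2$. Then, for $1<s\le2$, some random member has $\sup_{\rho\in\mathcal H^s}\mathbb EG\le Ch^s$.

**Lemma 4 (Cubes with both signs).** *Let $d\ge2$, $1<s\le d/(d-1)$ and $\rho\in\mathcal H^s$. For each $u>0$, at most $Cu^{-d/s}$ dyadic cubes $Q\subset[0,1]^d$, counted over all levels, have $\omega_\rho(Q)>u$.*

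*Proof.* Write $u=b^s$ and $\theta=|\nabla\rho|/(u+|\rho|)$. At most $Cb^{-d}$ dyadic cubes have a side $\ell$ with $L'(\sqrt d\,\ell)^s>u/2$.

Consider any other cube $Q$ with $\omega_\rho(Q)>u$. For each $x\in Q$, there is $y\in Q$ with $|\rho(y)-\rho(x)|>u+|\rho(x)|$. The first inequality of Eq. (7) then gives $\sqrt d\,\ell|\nabla\rho(x)|\ge(u+|\rho(x)|)/2$. Thus $1/\ell\le2\sqrt d\,\theta(x)$ throughout $Q$. Summing a geometric series over the levels, the number of these cubes is

$$
\int\sum_{Q\ni x}\ell(Q)^{-d}\,dx\le C\int_{[0,1]^d}\theta^d\,dx.
$$

By Fubini's theorem, it now suffices to show, for each restriction $g$ of $\rho$ to a line parallel to an axis, that

$$
\int_0^1\frac{|g'|^d}{(u+|g|)^d}\le Cb^{-d}.
$$

Let $E$ be a component of $\{g'\ne0\}$. Either $E=[0,1]$ or $g'$ vanishes at an endpoint of $E$. In both cases, $|g'|\le L|E|^{s-1}$ on $E$. If $|E|\le b$, the integrand is at most $L^db^{-d}$ on $E$. If $|E|>b$, we use the monotonicity of $g$ on $E$ to change variables:

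$$
\int_E\frac{|g'|^d}{(u+|g|)^d}\le(L|E|^{s-1})^{d-1}\int_{\mathbb R}\frac{dy}{(u+|y|)^d}\le C|E|^{(s-1)(d-1)}b^{-s(d-1)}\le C|E|\,b^{-d}.
$$

The last step uses $(s-1)(d-1)\le1$. Summing over $E$ completes the proof. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 1 and Eq. (3)

**Step 1: $s\le1$.** Let $w_i$ be the diameter of the points in bin $i$. Eq. (5) gives $G\le L\sum_i(n_i/n)w_i^s$. For a grid of mesh $h$, this is at most $Ch^s$, which covers every family except UMB. For UMB with $B=1/h$, we have $n_i/n\le2h$ and $\sum_iw_i\le1$. Jensen's inequality then gives $G\le L(2h)^s$.

**Step 2: $d=1$.** Each nonempty bin of Eq. (2) is a run of consecutive scores with $w_i+(n_i-1)/n\le2/B$. Consequently $w_i(n_i-1)/n\le B^{-2}$. Since $w_i=0$ when $n_i=1$, every bin satisfies $w_in_i/n\le2B^{-2}$.

Let $\phi$ be convex and $1$-Lipschitz, and let $\delta_i$ be the increase of its slope inside the range of bin $i$. Then $\sum_i\delta_i\le2$. On that range, the chord exceeds $\phi$ by at most $w_i\delta_i/4$. Therefore

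$$
J(\phi,\mathcal I)\le\sum_i\frac{n_i}{n}\cdot\frac{w_i\delta_i}{4}\le B^{-2}.
$$

For $1<s\le2$, Lemma 3 with $h=1/B$ gives $G\le5LB^{-s}$. For $s\le1$, the same bound follows from Step 1 and $w_i\le2/B$. Eq. (1) now yields Eq. (3).

From here on, $d\ge2$ and $s>1$.

**Step 3: convex bins.** We verify (C). Choose a subgradient $g_m$ of $\phi$ at $v_m$, with tangent plane $\tau_m$. The points $v_m+g_m$ lie in $[-1,2]^d$. Divide this cube into $(3/h)^d$ cells of side $h$, and keep one index from each occupied cell. If $k$ is kept from the cell of $m$, then

$$
\phi(v_m)-\tau_k(v_m)\le\langle g_m-g_k,v_m-v_k\rangle\le\tfrac14|(v_m+g_m)-(v_k+g_k)|^2\le\tfrac d4h^2.
$$

Assign each $x\in[0,1]^d$ to the smallest kept index maximizing $\tau_k(x)$. These regions are convex, and the resulting partition has $J\le dh^2/4$. This proves the theorem for Convex and All.

**Step 4: boxes, except when $d=s=2$.** A *tree* is a finite set $T$ of dyadic cubes that is closed under taking ancestors. Splitting exactly these cubes partitions $[0,1]^d$ into $1+(2^d-1)|T|$ leaves.

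Here $p=d/s>1$. By Lemma 4, the $k$th largest value of $\omega_\rho$ over dyadic cubes is at most $Ck^{-1/p}$. Hence the sum of $\omega_\rho$ over any $N$ cubes is at most $CN^{1-1/p}$.

Given $\nu$, the same bound holds for $\bar\omega=\mathbb E_\nu\omega_\rho$. If $N$ cubes have $\bar\omega>h^s$, then $Nh^s\le CN^{1-1/p}$, so $N\le Ch^{-d}$. These cubes form a tree because $\bar\omega$ is monotone under inclusion. By Eq. (5), its leaves give $\mathbb E_\nu G\le2h^s$. Lemma 2 supplies the required random tree.

**Step 5: boxes when $d=s=2$.** We verify (C) for trees. Put $\varepsilon=h^2$. Mollifying $\phi$ at radius $\varepsilon$ changes $J$ by at most $2\varepsilon$, so we may assume that $\phi$ is smooth.

Let $\Lambda$ be the measure with density $\Delta\phi\ge0$, and let $F(x,t)$ be its mass on the disc of radius $t$ about $x$. The divergence theorem gives

$$
F(x,t)=t\int_{|e|=1}\langle\nabla\phi(x+te),e\rangle\,de.
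$$

The integrand is at most $1$, and by convexity it is nondecreasing in $t$. Thus

$$
F(x,t)\le2\pi t,\qquad F(x,2t)\ge2F(x,t).\tag{8}
$$

Let $\psi\ge0$ be $\phi$ minus its tangent plane at $x$. Convexity gives $\psi(x+te)\le t\langle\nabla\psi(x+te),e\rangle$. The mean of $\psi$ on the circle of radius $t$ is therefore at most $F(x,t)/(2\pi)$. Since $\psi$ is subharmonic and the normalized Poisson kernel is at most $3$ at half the radius, $\psi\le F(x,t)$ within distance $t/2$ of $x$.

Apply this at the center of a square $Q$ of side $\ell$, with $t=3\ell/2$. We get $\psi\le\Lambda(3Q)$ on $Q$, where $kQ$ denotes the concentric dilation by $k$. Hence the tree

$$
T=\{Q\subset[0,1]^2\text{ dyadic}:\Lambda(3Q)>9\varepsilon\}
$$

has $J\le9\varepsilon$. It remains to show that $|T|\le C/\varepsilon$.

There are at most $C/\varepsilon$ dyadic squares of side at least $h$ in $[0,1]^2$. Fix a smaller side $\ell$, and use the dyadic grid of the whole plane. Call $Q$ *heavy* if $\Lambda(Q)>\varepsilon$. Call a heavy square *stable* if no grid square in $5Q$ has more than twice its mass.

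For $Q\in T$, one of the nine squares in $3Q$ is heavy. Starting from it, repeatedly move to a square in the current square's fivefold dilation that has more than twice the mass. By Eq. (8), this stops at a stable square $Q^*$ after at most

$$
\log_2(\Lambda(Q^*)/\varepsilon)\le\log_2(2\pi/h^2)
$$

steps. Each step moves each coordinate by at most $2\ell<2h$. Thus all the squares reached lie in a fixed disc $D$, and $\Lambda(D)\le C$.

The number of $Q\in T$ leading to a given $Q^*$ is at most

$$
9\big(1+4\log_2(\Lambda(Q^*)/\varepsilon)\big)^2\le C\sqrt{\Lambda(Q^*)/\varepsilon}.
$$

For $x\in Q^*$, stability gives $\Lambda(Q^*)\le F(x,2\ell)\le49\Lambda(Q^*)$. The number of squares of side $\ell$ in $T$ is therefore at most

$$
C\int_D\frac{\mathbf 1\{F(x,2\ell)>\varepsilon\}}{\sqrt{\varepsilon F(x,2\ell)}}\,d\Lambda(x).
$$

By Eq. (8), the sum of these integrands over dyadic $\ell$ is at most $\varepsilon^{-1}\sum_{k\ge0}2^{-k/2}$. Hence $|T|\le C/\varepsilon$.

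**Step 6: a deterministic tree.** Let $T$ be the random tree from Step 4 or 5, and put $T^*=\{Q:\Pr(Q\in T)\ge1/2\}$. This is a tree, and $|T^*|\le2\mathbb E|T|$.

Fix $\rho$, and let $\gamma(Q)\ge0$ be the decrease in Eq. (4) when the bin $Q$ is split into its children. Sufficiently small cubes contribute nothing to Eq. (4), so telescoping gives $G(\rho,T)=\sum_{Q\notin T}\gamma(Q)$. Each $Q\notin T^*$ is absent from $T$ with probability greater than $1/2$. Thus $G(\rho,T^*)\le2\,\mathbb EG(\rho,T)$ for every $\rho$. ∎

### B.2 Proof of Theorem 2

Let $\mu_n$ be the empirical law of the scores. Intersections of a box with a half-space form a VC class whose dimension depends only on $d$. The relative deviation inequalities of Vapnik and Chervonenkis [19, Theorem 5.1] imply that, with probability at least $1/2$, all such sets $A$ satisfy

$$
\mu_n(A)\le2\mu(A)+C\frac{\log n}{n},\qquad\mu(A)\le2\mu_n(A)+C\frac{\log n}{n}.
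$$

We work on this event. Every mass threshold used below exceeds $n^{-\kappa}$ for a fixed $\kappa<1$. For large $n$, we may therefore absorb the additive terms by replacing $2$ with $3$.

By Lemma 1, it suffices in each part to choose $\mu$ and $\nu$ so that every allowed partition has $\bar G+S\ge c\eta$, where $\eta$ is the claimed rate. A bound of the form $\bar G\ge c\eta-CS$ is enough.

**Part 1.** Let $\mu$ be uniform on $Q_0$, and divide $Q_0$ into $k^d$ equal cubes, with $k=\lceil n^{1/(2\beta+d)}\rceil$. In the interior of each cube $Q$, place a rescaled copy $\psi_Q$ of a fixed smooth bump. The bump takes values in $[0,1]$ and equals $1$ on $\frac12Q$. Take

$$
\rho=c_0k^{-\beta}\sum_Q\epsilon_Q\psi_Q
$$

with independent uniform signs $\epsilon_Q$. For small $c_0$, we have $\rho\in\mathcal H^\beta$ and $|\rho|\le a$.

Each cube holds at most $M=3nk^{-d}$ points, and the cubes $\frac12Q$ together hold at least $2^{-d}n/3$. If bin $i$ has $n_{iQ}$ points in $Q$, then

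$$
\mathbb E_\nu\Big|\sum_{m\in I_i}\rho(v_m)\Big|\le c_0k^{-\beta}\Big(\sum_Qn_{iQ}^2\Big)^{1/2}\le c_0k^{-\beta}\sqrt{Mn_i}.
$$

Since $k^{-\beta}\sqrt M\le\sqrt3$, we obtain $\bar G\ge ck^{-\beta}-CS$.

**Random affine residuals.** Parts 2 and 3 share the following estimate. Let $A\subset Q_0$ be a cube of side $b$ on which $\mu$ has constant density. Draw $j$ uniformly from $[d]$, draw $\tau$ uniformly from the $j$th side of $A$, and set $\rho(v)=v^j-\tau$. This function lies in every $\mathcal H^\beta$, and $|\rho|\le a$ on $Q_0$.

For $x$ in that side of $A$, $\mathbb E|x-\tau|$ equals $x^2/b$ plus an affine function. Let $c_i$ be the mean of the points of bin $i$ that lie in $A$. Deleting the points outside $A$ gives

$$
\bar G\ge\frac1{ndb}\sum_i\ \sum_{m\in I_i,\ v_m\in A}|v_m-c_i|^2.
$$

Divide $A$ into $k^d$ equal cubes. An open ball of radius $b/k$ meets at most $3^d$ of them, so it holds at most $M=3^{d+1}n\mu(A)k^{-d}$ of the points in $A$. Therefore

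$$
\bar G\ge\frac{b}{dk^2}\Big(\frac{\mu(A)}3-\frac1n{\sum_i}'\min\{n_i,M\}\Big),\tag{9}
$$

where the sum runs over the bins with a point in $A$. In particular, taking $k=108$ shows that

$$
\bar G\ge c\,b\,\mu(A)\quad\text{if at most }2^d\text{ bins have a point in }A.\tag{10}
$$

**Part 2.** Take $\mu$ uniform on $A=Q_0$ and $k=\lceil n^{1/(d+4)}\rceil$. We have $\min\{n_i,M\}\le\sqrt{n_iM}$ and $k^{-2}\sqrt M\le C$. Eq. (9) thus gives $\bar G\ge ck^{-2}-CS$.

**Part 3, UWB.** Put $q=\lceil n^{1/(d+2)}\rceil$, $b=a/q$ and $A=[a,a+b]^d$. Let $\mu$ be the equal mixture of the uniform laws on $A$ and on $Q_0$. If the mesh is at least $b$, then at most $2^d$ cells meet $A$, and Eq. (10) gives $\bar G\ge c/q$.

Otherwise, consider $Q_0\cap\{v^1\ge3a/2\}$, which holds at least $n/12$ points. For large $n$, each cell meeting this set misses $A$. Such a cell has mass at most $q^{-d}$, and so holds at most $3nq^{-d}$ points. Hence

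$$
S\ge\tfrac1{12}(3nq^{-d})^{-1/2}\ge cn^{-1/(d+2)}.
$$

**Part 3, UMB.** Put $\eta=n^{-1/3}$. Spread mass $\eta$ uniformly on $A=[3/8,1/2]$, and the rest uniformly on $[1/4,3/8]$. The points in $A$ are the largest scores, and there are at most $3\eta n$ of them.

If $\lfloor n/B\rfloor\ge3\eta n$, they all lie in the last bin, and Eq. (10) gives $\bar G\ge c\eta$. Otherwise every bin has at most $4\eta n$ points, so $S\ge(4\eta n)^{-1/2}=\eta/2$.

**Part 4.** Put $t=n^{-1/(d+1)}$ and $\sigma(v)=\sum_{j=1}^d(v^j-3a/2)$. Let $\mu$ be uniform on the slab $H=\{v\in Q_0:|\sigma(v)|\le t\}$, whose volume is at least $ct$. We use the single residual $\rho=\sigma/d$.

Let $A\subset Q_0$ be a box. If $A\cap H$ has $\ell_\infty$-diameter at most $4t$, then $\mu(A)\le C_1t^{d-1}$.

Otherwise, there are $x,x'\in A\cap H$ and $j$ with $x'^j-x^j>4t$. Since $A$ is an axis-parallel box, it contains $x+4te_j$ and $x'-4te_j$. Thus $\sigma(A)\supset[-3t,3t]$. By Brunn's concavity theorem, the function

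$$
u\mapsto\operatorname{vol}_{d-1}(A\cap\{\sigma=u\})^{1/(d-1)}
$$

is concave and nonnegative on that interval. Its values on $[-t,t]$ are therefore within a factor $2$ of one another. Integrating gives, for both signs,

$$
\mu(A\cap\{\pm\sigma\ge t/2\})\ge2^{-d-1}\mu(A).
$$

Set $M=4C_1nt^{d-1}$, and intersect each bin's box with $Q_0$. A bin with $n_i\ge M$ has mass at least $n_i/(3n)>C_1t^{d-1}$, so it falls under the second case. It therefore holds at least $cn_i$ points with $\sigma\ge t/2$, and at least $cn_i$ points with $\sigma\le-t/2$.

The remaining bins hold at most $\sqrt M\sum_i\sqrt{n_i}=n\sqrt M\,S$ points in total. Since $t^2M=4C_1$, Eq. (4) gives

$$
G\ge ct\,(1-\sqrt M\,S)\ge ct-CS.\qquad∎
$$

## Appendix C. Proof of Theorem 3

Let $\mathrm{ECE}_{\rm te}$ be the ECE of $\tilde Z_{\bar U}$ in the same bins. Given $(U,\tilde Z_U,R)$, this half is an i.i.d. sample, and the bins do not use its labels. By Eq. (4), its value of $G$ is at most twice that of the pooled $2n$ points. Theorem 1 and Eq. (1) give

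$$
\mathbb E|\mathrm{TCE}(f_W)-\mathrm{ECE}_{\rm te}|\le Cn^{-s/(2s+d)}.
$$

Now hold the supersample, the scores and the bins fixed. For $u\in\{0,1\}^n$, let $D(u)$ be the ECE of $\tilde Z_u$ minus that of $\tilde Z_{\bar u}$. Since $D(\bar u)=-D(u)$, it has mean zero under an independent uniform $U'$.

Adding or deleting one example changes the ECE by at most $1/n$, so flipping one bit changes $D$ by at most $4/n$. The bounded differences inequality gives $\mathbb Ee^{t|D(U')|}\le2e^{2t^2/n}$ for $t>0$.

The bins are determined by the score matrix and independent randomness. Given $\tilde Z$, the scores and bins therefore carry information $\mathrm{fCMI}$ about $U$. The Donsker–Varadhan inequality yields

$$
\mathbb E|\mathrm{ECE}_{\rm tr}-\mathrm{ECE}_{\rm te}|\le\inf_{t>0}\frac{\mathrm{fCMI}+\log2+2t^2/n}{t}=\sqrt{\frac{8(\mathrm{fCMI}+\log2)}{n}}.
$$

The triangle inequality completes the proof. ∎
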